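\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bmo}{\mathbf{m}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{A Short Convergence Proof for Riemannian Momentum Tracking on Compact Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian Momentum Tracking (RMTracking), introduced by Chen et al., minimizes a sum of smooth functions over a compact submanifold by combining consensus, tracking and momentum. Its existing analysis follows the projected mean of the agents, which requires several second-order estimates for the projection. In this paper, we give a short proof that does not estimate the motion of this mean and never differentiates the projection. We average the global objective over the agents and expand it at the new iterates, where the projection error is orthogonal to the gradient. For step-size $\alpha$ and momentum weight $\beta\in[0,1)$, this gives the rate $\Oh(\frac{1-\beta}{\alpha K})$ for the squared gradients and $\Oh(\frac{1-\beta}{K})$ for the squared consensus error. Both hold throughout the original parameter range, at a common iterate, with constants independent of the number of agents. We keep the original restriction of the iterates to a neighborhood, and we correct the initial momentum so that it equals the initial tracker. Two examples show that the theorem is false if either condition is dropped.
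\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, Compact submanifold, Momentum tracking, Convergence analysis
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} data are spread over a network, the agents must solve a common optimization problem while communicating only with their neighbors. In Euclidean space, gradient tracking does this with a constant step-size by maintaining local estimates of the average gradient \cite{xu,nedic}. Tasks such as principal component analysis also confine the variable to a compact submanifold $\M\subset\mathbb{R}^{d\times r}$. They lead to the problem
\begin{equation}
\min \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\cdots=x_n\in\M,
\label{problem}
\end{equation}
in which the smooth, possibly non-convex function $f_i$ is known only to agent $i$.

\begin{table*}[t]
\caption{Ingredients of the convergence proofs. Here $\Gamma$ is the proximal smoothness constant and $D$ is the diameter of $\M$.}
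\label{summary}
\centering
\begin{tabular}{cccccc}
\hline
Analysis & Momentum & Merit function & Expansion of $\Pj_\M$ & Bound on $\|\bar x_{k+1}-\bar x_k\|$ & Neighborhood proved invariant\\
\hline
DPRGT \cite{deng} & No & $f(\bar x_k)$ & Needed & Needed & If $\sigma_2^t\le \Gamma/(48\sqrt n D)$\\
RMTracking \cite{rmt} & Yes & $f(\bar x_k)$ & Needed & Needed & No (assumed)\\
\textbf{This paper} & Yes & $\frac1n\sum_i f(x_{i,k})$ & Not needed & Not needed & If $\sigma_2^t\le\Gamma/(5D)$\\
\hline
\end{tabular}
\end{table*}

The main obstacle is that an average of points of $\M$ need not lie in $\M$. Ref.~\cite{stiefel} obtained an $\Oh(1/K)$ rate for gradient tracking on the Stiefel manifold. Ref.~\cite{deng} extended this rate to compact submanifolds with a projected method (DPRGT), and Ref.~\cite{single} showed that one consensus step suffices in a smaller neighborhood. Ref.~\cite{rmt} added heavy-ball momentum \cite{polyak}, following the Euclidean method of \cite{takezawa}. Its main result, \cite[Theorem~1]{rmt}, gives rates for the resulting RMTracking algorithm that carry the factor $1-\beta$.

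The analyses in \cite{deng,rmt} are the closest to this paper. Both measure progress by the global objective $f=\frac1n\sum_i f_i$ at the projected mean $\bar x_k$. This point obeys no simple recursion. Controlling it takes a second-order expansion of the projection, a quadratic bound on the summed Riemannian consensus gradients, and a bound on $\|\bar x_{k+1}-\bar x_k\|$. The resulting fourth-order error terms must then be removed.

A different merit function is the sum of the values $f(x_{i,k})$. Ref.~\cite{sun} used it in Euclidean space, and Ref.~\cite{hybrid} recently used it for geodesically convex problems with exponential-map updates. We borrow this choice. We also borrow the small-gain treatment of coupled errors from \cite{xu,nedic}, and the use of proximal smoothness for consensus from \cite{deng}.

\subsection{Contribution}

This paper gives a new proof of \cite[Theorem~1]{rmt}. Table~\ref{summary} compares it with the earlier ones.
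\begin{enumerate}
\item We expand $f$ at each new local iterate, so that the projection drops out of the linear term exactly. None of the three estimates listed above is needed, and no fourth-order term occurs. The only results we quote are two standard geometric inequalities, (\ref{normal}) and (\ref{tangent}).
\item We obtain all the rates of that theorem. The sharper ones, stated in \cite{rmt} for sufficiently small $\alpha/(1-\beta)$, hold on its entire step-size range. Our constants and our bound on $\sigma_2^t$ do not depend on $n$.
\item We make two hypotheses explicit. The momentum starts at the initial tracker, whereas the text of \cite{rmt} sets it to zero. The iterates stay in a neighborhood $\Nb$, as \cite{rmt} assumes throughout its analysis. Section~\ref{examples} shows that neither hypothesis can be dropped, and Lemma~\ref{consensus} guarantees the second one under a condition on the initial point.
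\end{enumerate}

\subsection{Notation}

Matrices carry the Frobenius norm $\|\cdot\|$. A bold letter denotes a tuple $\ba=(a_1,\dots,a_n)$, with mean $\hat a=\frac1n\sum_i a_i$. For tuples we use the normalized inner product and norm
\[
\langle\ba,\mathbf b\rangle=\frac1n\sum_{i=1}^n\langle a_i,b_i\rangle,\qquad |\ba|^2=\frac1n\sum_{i=1}^n\|a_i\|^2 .
\]
A single matrix $b$ is identified with $(b,\dots,b)$. Thus $\langle b,\ba\rangle=\langle b,\hat a\rangle$ and
\begin{equation}
|\ba-b|^2=|\ba-\hat a|^2+\|\hat a-b\|^2 .
\label{pyth}
\end{equation}

\section{Preliminaries}

\subsection{Compact Submanifold}

Let $\M$ be a compact $C^2$ submanifold without boundary, with diameter $D$, tangent spaces $T_x\M$ and normal spaces $N_x\M$. We write $\Pj_\M(y)$ for any point of $\M$ nearest to $y$. By first-order optimality, $y-\Pj_\M(y)$ is normal to $\M$ at $\Pj_\M(y)$.

Fix $\Gamma>0$ such that $\M$ is \emph{$\Gamma$-proximally smooth}: points at distance less than $\Gamma$ from $\M$ have a unique nearest point. Equivalently, $\M$ has reach at least $\Gamma$. Then, for all $x,y\in\M$ and $\nu\in N_x\M$,
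\begin{align}
|\langle\nu,y-x\rangle|&\le\frac{\|\nu\|}{2\Gamma}\|y-x\|^2,\label{normal}\\
\|\Pj_{T_x\M}-\Pj_{T_y\M}\|_{\rm op}&\le\frac1\Gamma\|y-x\|.\label{tangent}
\end{align}
Inequality (\ref{normal}) is due to Federer \cite[Theorem~4.18]{federer}. Ref.~\cite{blw} proves that the largest principal angle $\omega$ between $T_x\M$ and $T_y\M$ satisfies $\sin(\omega/2)\le\|y-x\|/(2\Gamma)$. This gives (\ref{tangent}), whose left side is $\sin\omega\le2\sin(\omega/2)$.

\subsection{Consensus Problem}

\begin{assumption}\label{weight}
The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic, with $0<W_{ii}<1$. Its second largest singular value is $\sigma_2<1$.
\end{assumption}

In particular, $n\ge2$. Performing $t\ge1$ communication steps gives $(\bW^t\ba)_i=\sum_j(W^t)_{ij}a_j$. The operator $\bW^t$ has norm one, preserves means, fixes constant tuples, and satisfies
\begin{equation}
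|\bW^t\ba-\hat a|\le\sigma_2^t|\ba-\hat a| .
\label{mix}
\end{equation}
The projected mean of $\bx\in\M^n$ is $\bar x=\Pj_\M(\hat x)$. By (\ref{pyth}), it minimizes $|\bx-z|$ over $z\in\M$. Following \cite{stiefel}, we call $\bx$ an \emph{$\epsilon$-stationary point} of (\ref{problem}) if $|\bx-\bar x|^2\le\epsilon$ and $\|\grad f(\bar x)\|^2\le\epsilon$, where $\grad f(x)=\Pj_{T_x\M}\nabla f(x)$. The neighborhood used in \cite{rmt} is
\[
\Nb=\{\bx\in\M^n:\|\hat x-\bar x\|\le\Gamma/2\}.
\]

\subsection{Lipschitz Condition}

\begin{assumption}\label{lipschitz}
Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$, and $\|\nabla f_i\|\le L_f$ on $\M$.
\end{assumption}

Put $L_g=L+L_f/\Gamma$, so that $L_f\le\Gamma L_g$. The following bounds are standard \cite{deng}, and we include their proof.

\begin{lemma}\label{smooth}
Under Assumption~\ref{lipschitz}, every $\phi\in\{f,f_1,\dots,f_n\}$ satisfies, for $x,y\in\M$,
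\begin{gather}
|\phi(y)-\phi(x)-\langle\grad\phi(x),y-x\rangle|\le\tfrac{L_g}{2}\|y-x\|^2,\label{quad}\\
\|\grad\phi(y)-\grad\phi(x)\|\le L_g\|y-x\|.\label{lip}
\end{gather}
\end{lemma}
\begin{proof}
Inequality (\ref{quad}) holds with $\nabla\phi$ and $L$ in place of $\grad\phi$ and $L_g$. The vector $\nabla\phi(x)-\grad\phi(x)$ is normal and has norm at most $L_f$, so (\ref{normal}) bounds the remaining term. For (\ref{lip}), write the difference as
\[
\Pj_{T_y\M}(\nabla\phi(y)-\nabla\phi(x))+(\Pj_{T_y\M}-\Pj_{T_x\M})\nabla\phi(x)
\]
and apply (\ref{tangent}).
\end{proof}

\section{Momentum Tracking over a Compact Submanifold}

\subsection{Algorithm RMTracking}

Let $g_{i,k}=\grad f_i(x_{i,k})$. Algorithm~\ref{alg} is the method of \cite{rmt}. The listing there prescribes $\bs_0=\bg_0$ and leaves $\bmo_0$ open, and the subsequent text takes $\bmo_0=0$. That choice biases the tracker permanently (Section~\ref{ex1}), so we take $\bmo_0=\bs_0$. Our proof applies unchanged to $\bmo_0=\bs_0=0$.

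\begin{algorithm}[htbp]
\caption{RMTracking \cite{rmt}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bx_0\in\M^n$, $t\ge1$, $\alpha>0$, $\beta\in[0,1)$, $\bmo_0=\bs_0=\bg_0$.
\FOR{$k=0,1,\dots$}
\STATE $v_{i,k}=\Pj_{T_{x_{i,k}}\M}(s_{i,k})$ for each $i$
\STATE $\by_k=\bW^t\bx_k-\alpha\bv_k$
\STATE $x_{i,k+1}=\Pj_\M(y_{i,k})$ for each $i$
\STATE $\bmo_{k+1}=\beta\bmo_k+\bg_k$
\STATE $\bs_{k+1}=\bW^t\bs_k+\bmo_{k+1}-\bmo_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Parameter Range}\label{range}

Fix an arbitrary constant $\kappa>0$. We require
\begin{equation}
\sigma_2^t\le\frac15,\qquad \theta:=\frac{\alpha L_g}{1-\beta}\le\frac1{192},\qquad \alpha\le\kappa(1-\beta)^2 .
\label{param}
\end{equation}
The last condition only makes the constants uniform in $\beta$. From now on, constants in $\Oh(\cdot)$ depend only on $L_g$, $\Gamma$, $D$ and $\kappa$.

This range contains that of \cite[Theorem~1]{rmt}, which requires $\sigma_2^t\le1/(4\sqrt n)$ and
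\[
\alpha<\min\left\{1,\frac{(1-\beta)^2}{32\mathcal C_1(1-\beta)+128L_g^2\tilde{\mathcal C}_3(1+4R^2)}\right\}
\]
for certain $\mathcal C_1\ge6L_g$, $\tilde{\mathcal C}_3\ge2$ and $R>1$. Indeed, $4\sqrt n>5$, and the denominator is at least $192L_g(1-\beta)+1280L_g^2$. Hence (\ref{param}) holds with $\kappa=1/(1280L_g^2)$.

\section{Convergence Analysis of RMTracking}

\subsection{Technical Lemmas}

Throughout this section, Assumptions~\ref{weight} and \ref{lipschitz} and condition (\ref{param}) hold, and the iterates come from Algorithm~\ref{alg}. Define
\begin{gather*}
e_k=|\bx_k-\bar x_k|,\quad e_k^+=|\bx_{k+1}-\bar x_k|,\quad u_k=e_k+e_k^+,\\
p_k=|\bs_k-\hat s_k|,\qquad q_k=|\bmo_{k+1}-\bmo_k| .
\end{gather*}
Then $|\bx_{k+1}-\bx_k|\le u_k$, and $e_{k+1}\le e_k^+$ by the minimizing property of $\bar x_{k+1}$. We begin with the tracker.

\begin{lemma}\label{tracking}
For all $k\ge0$, we have $\hat s_k=\hat m_k$ and
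\begin{equation}
q_{k+1}\le\beta q_k+L_gu_k,\qquad p_{k+1}\le\tfrac15p_k+q_k .
\label{pq}
\end{equation}
Moreover, $|\bmo_k|\le\frac{L_f}{1-\beta}$, $q_k\le2L_f$, $p_k\le\frac52L_f$ and $\alpha|\bs_k|\le3\theta\Gamma$.
\end{lemma}
\begin{proof}
Taking means in line 6 shows that $\hat s_k-\hat m_k$ is constant, hence zero. Subtracting consecutive instances of line 5 and using (\ref{lip}) gives the first recursion. Removing the mean from line 6 and using (\ref{mix}) gives the second.

Since $|\bg_k|\le L_f$, the bound on $\bmo_k$ follows by induction. Hence $q_k=|\bg_k-(1-\beta)\bmo_k|\le2L_f$, and induction in (\ref{pq}) bounds $p_k$. Finally, $|\bs_k|^2=\|\hat m_k\|^2+p_k^2\le9L_f^2/(1-\beta)^2$ and $\alpha L_f/(1-\beta)\le\theta\Gamma$.
\end{proof}

For the consensus error, the only geometric input is (\ref{normal}).

\begin{lemma}\label{consensus}
Let $k_0=\lceil4D/(\theta\Gamma)\rceil$.

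(i) If $\bx_k\in\Nb$ for all $k$, then
\begin{align}
e_k&\le0.8^ke_0+60\theta\Gamma &&(k\ge0),\label{coarse}\\
e_{k+1}\le e_k^+&\le\tfrac12e_k+\tfrac52\alpha|\bs_k| &&(k\ge k_0).\label{fine}
\end{align}

(ii) If $\bx_0\in\Nb$ and $\sigma_2^te_0\le\Gamma/5$, then $\bx_k\in\Nb$ for all $k$.
\end{lemma}
\begin{proof}
The vector $\nu_k=\hat x_k-\bar x_k$ is normal at $\bar x_k$. Applying (\ref{normal}) to $\|\nu_k\|^2=\langle\nu_k,\bx_k-\bar x_k\rangle$ gives
\begin{equation}
\|\nu_k\|\le e_k^2/(2\Gamma).
\label{mean}
\end{equation}
Expanding $|\by_k-\bx_{k+1}|^2\le|\by_k-\bar x_k|^2$ and using (\ref{normal}) again, we get
\[
\begin{aligned}
(e_k^+)^2&\le2\langle(\by_k-\hat x_k)+\nu_k,\bx_{k+1}-\bar x_k\rangle\\
&\le2|\by_k-\hat x_k|\,e_k^++\frac{\|\nu_k\|}{\Gamma}(e_k^+)^2 .
\end{aligned}
\]
By (\ref{mix}), (\ref{pyth}) and $|\bv_k|\le|\bs_k|$, it follows that
\begin{equation}
(1-\|\nu_k\|/\Gamma)\,e_k^+\le2(\sigma_2^te_k+\alpha|\bs_k|).
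\label{contract}
\end{equation}
In particular, $\bx_k\in\Nb$ implies $e_{k+1}\le4\sigma_2^te_k+12\theta\Gamma$.

(i) Iterating the last inequality gives (\ref{coarse}). For $k\ge k_0$ we have $0.8^ke_0\le4D/k\le\theta\Gamma$, so $e_k\le61\theta\Gamma\le\Gamma/2$. Then $\|\nu_k\|\le\Gamma/8$ by (\ref{mean}), and (\ref{contract}) gives (\ref{fine}).

(ii) If $\bx_k\in\Nb$ and $\sigma_2^te_k\le\Gamma/5$, then $e_{k+1}\le\frac45\Gamma+\frac1{16}\Gamma\le\Gamma$. By (\ref{mean}) and (\ref{param}), both conditions hold again at $k+1$.
\end{proof}

\subsection{Convergence Analysis}

We measure progress by
\[
F_k=\frac1n\sum_{i=1}^nf(x_{i,k}),
\]
where every summand uses the global objective $f$.

\begin{lemma}\label{descent}
For all $k\ge1$,
\[
\begin{aligned}
F_{k+1}\le F_k&-\alpha\langle\hat m_k-\beta\hat m_{k-1},\hat m_k\rangle\\
&+L_g\bigl(u_k^2+\alpha|\bs_k|(u_k+u_{k-1})\bigr).
\end{aligned}
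\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Summing this inequality and absorbing the errors by (\ref{pq}) and (\ref{fine}) gives the main theorem.

\begin{theorem}\label{main}
Let Assumptions~\ref{weight} and \ref{lipschitz} and condition (\ref{param}) hold, and let the iterates of Algorithm~\ref{alg} lie in $\Nb$. For every $K\ge1$ there is an index $k\le K$ such that
\begin{align}
\|\hat g_k\|^2+\|\grad f(\bar x_k)\|^2&=\Oh\left(\frac{1-\beta}{\alpha K}\right),\label{rate1}\\
\frac1n\sum_{i=1}^n\|x_{i,k}-\bar x_k\|^2&=\Oh\left(\frac{\theta+0.8^Ke_0^2}{K}\right).\label{rate2}
\end{align}
The bound (\ref{rate2}) is always $\Oh(\frac1K)$. It is $\Oh(\frac{1-\beta}{K})$ for $K\ge5\ln\frac1{1-\beta}$, and for all $K$ if $e_0=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

By Section~\ref{range}, this yields both groups of rates in \cite[Theorem~1]{rmt}, with no further smallness condition on $\alpha/(1-\beta)$. Since one index serves both bounds, it also yields an $\epsilon$-stationary point. The threshold on $K$ is immaterial as $K\to\infty$. Some threshold is needed for a constant uniform in $\beta$, because for $f_i=0$ the iterates do not depend on $\alpha$ or $\beta$.

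By Lemma~\ref{consensus}(ii) and (\ref{mean}), the neighborhood hypothesis holds automatically if $e_0\le\Gamma$, for instance when the agents share a starting point. It holds for every $\bx_0\in\Nb$ if $\sigma_2^t\le\Gamma/(5D)$.

\section{Two Examples}\label{examples}

\subsection{Initial Momentum}\label{ex1}

The theorem fails for $\bmo_0=0$ and $\bs_0=\bg_0$, however small $\alpha$ is. Let $\M$ be the unit circle and let every $f_i$ be the first coordinate. Take $\beta=0$ and $\alpha\le1/20$, and start all agents at the angle $\varphi_0=\pi/4$. The agents then share an angle $\varphi_k$ at all times, so $\bx_k\in\Nb$.

With $\tau_k=(-\sin\varphi_k,\cos\varphi_k)$, we have $g_k=-(\sin\varphi_k)\tau_k$, and $s_k=g_{k-1}+g_0$ for $k\ge1$. The update is
\[
\varphi_{k+1}=\varphi_k+\arctan(\alpha c_k),\qquad c_k=-\langle s_k,\tau_k\rangle .
\]
Each step changes the angle by at most $0.1$. The gradient is $1$-Lipschitz in the angle, so for $k\ge1$ the number $c_k$ is within $0.1$ of
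\[
-\langle g_k+g_0,\tau_k\rangle=\tfrac32\sin\varphi_k+\tfrac12\cos\varphi_k .
\]
This expression exceeds $0.4$ on $[0,0.2]$ and is below $-0.15$ on $[\pi-0.2,\pi]$. Hence $\varphi_k$ never leaves $[0.1,\pi-0.1]$, and $\|\grad f(\bar x_k)\|\ge\sin0.1$ for all $k$.

\subsection{Neighborhood}

The statement of \cite[Theorem~1]{rmt} lists only $\bx_0\in\Nb$. The restriction of all iterates to $\Nb$ is imposed earlier, in \cite[Section~IV-A]{rmt}. It does not follow from the listed conditions, and the conclusion can fail without it. Let
\[
Z=\{(0,0),\ (0,18),\ (\pm18,0),\ (\pm1,2)\}.
\]
Join the six segments $Z\times[-3,3]\subset\mathbb R^3$ into a smooth simple closed curve $\M$, using arcs alternately above and below the slab $\mathbb R^2\times[-3,3]$. Take $n=2$, $t=1$, $f_i=0$, $W_{11}=W_{22}=\frac7{12}$ and $W_{12}=W_{21}=\frac5{12}$. Then $\sigma_2=\frac16<\frac1{4\sqrt2}$.

Start the agents at $(\pm18,0,0)$. Their mean lies in $\M$, so $\bx_0\in\Nb$. Mixing gives $(\pm3,0,0)$, which project to $(\pm1,2,0)$. Mixing again gives $(\pm\frac16,2,0)$, which project back to $(\pm1,2,0)$. Thus $e_k^2=2$ for all $k\ge1$, for every $\alpha$ and $\beta$.

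\section{Conclusion}

We have proved the convergence rates of RMTracking from three scalar recursions and one descent inequality. The simplification comes from expanding the global objective at the new local iterates, where the projection does not affect the linear term. The gradient bound depends on $\alpha$ and $\beta$ through the effective step-size $\alpha/(1-\beta)$. It therefore describes a gain at a fixed admissible $\alpha$, and does not show an acceleration over gradient tracking with a tuned step-size.

\appendix

\subsection{Proof of Lemma~\ref{descent}}\label{appA}

\begin{proof}
Put $h_{i,k}=\grad f(x_{i,k})$ and $z_k=\grad f(\bar x_k)$. By (\ref{lip}),
\begin{equation}
|\bh_{k+1}-z_k|\le L_ge_k^+,\qquad \|\hat g_k-z_k\|\le L_ge_k .
\label{close}
\end{equation}
The vector $h_{i,k+1}$ is tangent at $x_{i,k+1}$, and $y_{i,k}-x_{i,k+1}$ is normal there. Applying (\ref{quad}) with base point $x_{i,k+1}$ therefore gives
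\[
\begin{aligned}
F_{k+1}-F_k&\le\langle\bh_{k+1},\bx_{k+1}-\bx_k\rangle+\tfrac{L_g}2u_k^2\\
&=\langle\bh_{k+1},(\bW^t-I)\bx_k-\alpha\bv_k\rangle+\tfrac{L_g}2u_k^2 .
\end{aligned}
\]
The tuple $(\bW^t-I)\bx_k=(\bW^t-I)(\bx_k-\bar x_k)$ has mean zero and norm at most $2e_k$. Hence
\[
\begin{aligned}
\langle\bh_{k+1},(\bW^t-I)\bx_k\rangle&=\langle\bh_{k+1}-z_k,(\bW^t-I)\bx_k\rangle\\
&\le2L_ge_k^+e_k\le\tfrac{L_g}2u_k^2 .
\end{aligned}
\]
Since $h_{i,k}$ is tangent at $x_{i,k}$, we have $\langle\bh_k,\bv_k\rangle=\langle\bh_k,\bs_k\rangle$. Also $|\bh_{k+1}-\bh_k|\le L_gu_k$ by (\ref{lip}), and $|\bh_k-\hat g_{k-1}|\le L_gu_{k-1}$ by (\ref{close}). Thus
\[
\begin{aligned}
\langle\bh_{k+1},\bv_k\rangle&\ge\langle\bh_k,\bs_k\rangle-L_gu_k|\bs_k|\\
&\ge\langle\hat g_{k-1},\hat s_k\rangle-L_g(u_k+u_{k-1})|\bs_k| .
\end{aligned}
\]
Combine the last three displays, and substitute $\hat s_k=\hat m_k$ and $\hat g_{k-1}=\hat m_k-\beta\hat m_{k-1}$.
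\end{proof}

\subsection{A Summation Inequality}

For $N>k_0$ and a scalar sequence $a$, let $\|a\|_N=(\sum_{k=k_0}^Na_k^2)^{1/2}$. Inequalities of the following kind are familiar from \cite{xu}.

\begin{lemma}\label{sum}
If $a,b$ are nonnegative, $0\le\rho<1$, and $a_{k+1}\le\rho a_k+b_k$ for $k\ge k_0$, then
\[
\|a\|_N\le\frac{\|b\|_N}{1-\rho}+\frac{a_{k_0}}{\sqrt{1-\rho}} .
\]
\end{lemma}
\begin{proof}
By convexity, $a_{k+1}^2\le\rho a_k^2+b_k^2/(1-\rho)$. Summing gives $(1-\rho)\|a\|_N^2\le a_{k_0}^2+\|b\|_N^2/(1-\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{appC}

\begin{proof}
Fix $N>k_0$. No constant below depends on $N$. Define $S,M\ge0$ by
\[
S^2=\alpha^2\sum_{k=k_0}^N|\bs_k|^2,\qquad M^2=\alpha^2\sum_{k=k_0}^N\|\hat m_k\|^2 .
\]

\emph{Step 1: the errors are bounded by $M$.} Lemma~\ref{sum} applied to (\ref{fine}), with $e_{k_0}\le61\theta\Gamma$, gives $\|e\|_N\le5S+\Oh(\theta)$. Using (\ref{fine}) once more, and then applying Lemma~\ref{sum} to (\ref{pq}), we obtain
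\begin{align}
\|u\|_N&\le\tfrac32\|e\|_N+\tfrac52S\le10S+\Oh(\theta),\nonumber\\
\|q\|_N&\le\frac{L_g\|u\|_N}{1-\beta}+\frac{2L_f}{\sqrt{1-\beta}},\label{qsum}\\
\|p\|_N&\le\tfrac54\|q\|_N+3L_f .\nonumber
\end{align}
Since $|\bs_k|\le\|\hat m_k\|+p_k$ and $\alpha L_f/(1-\beta)\le\theta\Gamma$, these bounds give
\[
S\le M+\alpha\|p\|_N\le M+\tfrac{25}2\theta S+\Oh(\theta).
\]
As $\frac{25}2\theta\le\frac1{11}$, we conclude that
\begin{equation}
S\le1.1M+\Oh(\theta),\qquad \|u\|_N\le11M+\Oh(\theta).
\label{gain}
\end{equation}

\emph{Step 2: descent bounds $M$.} By the Cauchy--Schwarz inequality,
\[
\alpha\sum_{k=k_0+1}^N\langle\hat m_k-\beta\hat m_{k-1},\hat m_k\rangle\ge\frac{1-\beta}{\alpha}M^2-\alpha\|\hat m_{k_0}\|^2 .
\]
Here $(1-\beta)/\alpha=L_g/\theta$, and $\alpha\|\hat m_{k_0}\|^2\le\kappa L_f^2$ by Lemma~\ref{tracking} and (\ref{param}). Moreover, (\ref{quad}) at a minimizer of $f$ on $\M$ shows that $F_{k_0+1}-F_{N+1}\le L_gD^2/2$. Sum Lemma~\ref{descent} over $k_0<k\le N$ and divide by $L_g$ to get
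\[
\frac{M^2}{\theta}\le\|u\|_N^2+2S\|u\|_N+\Oh(1)\le160M^2+\Oh(1).
\]
The last step uses (\ref{gain}) and $11^2+2\cdot1.1\cdot11<160$, with Young's inequality for the terms linear in $M$. Since $160\theta\le\frac56$, we obtain $M^2=\Oh(\theta)$. By (\ref{gain}), also $\|e\|_N^2\le\|u\|_N^2=\Oh(\theta)$.

\emph{Step 3: the rates.} We have $\hat g_k=(1-\beta)\hat m_k+(\hat m_{k+1}-\hat m_k)$, and (\ref{param}) gives $1/(1-\beta)\le\kappa L_g/\theta$. By (\ref{qsum}),
\[
\Bigl(\sum_{k=k_0}^N\|\hat g_k\|^2\Bigr)^{1/2}\le\frac{L_g}{\theta}M+\|q\|_N=\Oh(\theta^{-1/2}).
\]
By (\ref{close}), the same order holds with $\grad f(\bar x_k)$ in place of $\hat g_k$. Now let $N\to\infty$. On the $k_0=\Oh(1/\theta)$ indices $k<k_0$, both gradients have norm at most $L_f$, and $e_k^2=\Oh(0.8^{2k}e_0^2+\theta^2)$ by (\ref{coarse}). Therefore
\begin{gather*}
\sum_{k\ge0}\bigl(\|\hat g_k\|^2+\|\grad f(\bar x_k)\|^2\bigr)=\Oh(1/\theta),\\
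\sum_{k\ge K/2}e_k^2=\Oh(\theta+0.8^Ke_0^2).
\end{gather*}
The interval $[K/2,K]$ contains at least $K/2$ integers. Each of the two summands exceeds three times its average over these integers on at most one third of them. Some index thus satisfies both (\ref{rate1}) and (\ref{rate2}).

The final assertions follow from $e_0\le D$, from $\theta\le\kappa L_g(1-\beta)$, and from $0.8^K\le\exp(-K/5)\le1-\beta$ for $K\ge5\ln\frac1{1-\beta}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{xu} J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie, ``Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015, pp. 2055--2060.

\bibitem{nedic} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, pp. 2597--2633, 2017.

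\bibitem{deng} K.~Deng and J.~Hu, ``Decentralized projected Riemannian gradient method for smooth optimization on compact submanifolds embedded in the Euclidean space,'' \emph{Numer. Math.}, vol.~157, no.~6, pp. 2173--2210, 2025. arXiv:2304.08241.

\bibitem{rmt} J.~Chen, T.~Zhu, H.~Ye, L.~Liu, G.~Dai, Y.~Liu, Y.~Jiang, and I.~W. Tsang, ``Riemannian momentum tracking: Distributed optimization with momentum on compact submanifolds,'' arXiv:2602.13646, 2026.

\bibitem{stiefel} S.~Chen, A.~Garcia, M.~Hong, and S.~Shahrampour, ``Decentralized Riemannian gradient descent on the Stiefel manifold,'' in \emph{Proc. Int. Conf. Machine Learning}, 2021, pp. 1594--1605.

\bibitem{single} J.~Hu and K.~Deng, ``Improving the communication in decentralized manifold optimization through single-step consensus and compression,'' arXiv:2407.08904, 2024.

\bibitem{polyak} B.~T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, no.~5, pp. 1--17, 1964.

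\bibitem{takezawa} Y.~Takezawa, H.~Bao, K.~Niwa, R.~Sato, and M.~Yamada, ``Momentum tracking: Momentum acceleration for decentralized deep learning on heterogeneous data,'' arXiv:2209.15505, 2022.

\bibitem{sun} Y.~Sun, A.~Daneshmand, and G.~Scutari, ``Distributed optimization based on gradient-tracking revisited: Enhancing convergence rate via surrogation,'' arXiv:1905.02637, 2019.

\bibitem{hybrid} E.~Sahinoglu, Z.~Cai, and S.~Shahrampour, ``Hybrid Riemannian gradient tracking for decentralized geodesically convex optimization,'' arXiv:2612.38385, 2026.

\bibitem{federer} H.~Federer, ``Curvature measures,'' \emph{Trans. Amer. Math. Soc.}, vol.~93, pp. 418--491, 1959.

\bibitem{blw} J.-D. Boissonnat, A.~Lieutier, and M.~Wintraecken, ``The reach, metric distortion, geodesic convexity and the variation of tangent spaces,'' \emph{J. Appl. Comput. Topol.}, vol.~3, pp. 29--58, 2019.

\end{thebibliography}

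\end{document}
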